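# Which Pareto Fronts Occur in Two-Player General-Sum Stochastic Stackelberg Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a general-sum stochastic Stackelberg game (SSG), different initial states may call for different stationary commitments. Kudo and Akimoto (2024) therefore proposed to target the Pareto front of the leader's value functions. We ask which sets can be this front, and we characterize them exactly for every number $n\ge2$ of states. The answer depends on the discount rates only through whether they vanish. Every semialgebraic front occurs once a single extra state is allowed. Without that state there is an obstruction that no number of actions removes: a front contains no open piece of a smooth hypersurface of degree above $2n+1$. This bound is tight up to a factor of about two. With two states, the arc $v_1^m+v_2^m=1$, $v\ge0$, with integer $m\ge 1$ is a front exactly when $m\le2$ for a myopic leader, and exactly when $m\le3$ otherwise. Two states also suffice for exponentially many isolated Pareto points and for NP-hardness of policy improvement.

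## 1. Introduction

In a Markov decision process (MDP), one stationary policy is optimal from all initial states, so the set of value functions has a greatest element. This fails when a leader commits to a stationary policy against a far-sighted follower. The leader's behavior at one state changes the follower's incentives at the others, and a stationary Stackelberg equilibrium need not exist (Bucarey et al., 2022).

Kudo and Akimoto (2024) treat the leader's values at the $n$ states as $n$ objectives. They define the Pareto front $\mathcal{PV}\subseteq\mathbb R^n$ and give a policy iteration that converges to it when the leader is myopic. They observe that the front is nonempty and lies on the boundary of the value set, and their worked example has a front of two points. This leaves open what kind of object the algorithm is approaching:

> Which subsets of $\mathbb R^n$ are Pareto fronts of $n$-state SSGs? Does it matter whether the leader is myopic?

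Every front is semialgebraic. Since the number of actions is unrestricted, one might expect every semialgebraic front to occur. We show that this expectation is wrong by exactly one state.

### 1.1 Main Contributions

First, we characterize the fronts of $n$-state games as the fronts of finite unions of explicit sets that we call patches (Section 5). Second, we prove universality with one extra state (Section 6.1). Third, we show that the largest degree of a smooth hypersurface appearing in an $n$-state front lies between $n-1$ and $2n+1$, so the extra state is necessary for every $n\ge2$ (Section 6.2). Finally, for two states, we determine this degree exactly, show that a non-myopic leader has strictly more fronts than a myopic one, and prove that policy improvement is NP-hard (Section 6.3).

## 2. Preliminaries

### 2.1 Markov Decision Process

We write $v\succcurlyeq v'$ for the coordinatewise order, and $v\succ v'$ if in addition $v\ne v'$. The optimal value function of a finite discounted MDP is the unique solution of its Bellman equation, and a deterministic stationary policy attains it at all states (Puterman, 1994). For a stochastic matrix $P$ and $\gamma\in[0,1)$, the matrix $(I-\gamma P)^{-1}$ is nonnegative. Hence
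$$r+\gamma Pv\preccurlyeq v\ \Longrightarrow\ (I-\gamma P)^{-1}r\preccurlyeq v.\tag{1}$$

### 2.2 Semialgebraic Sets and Smooth Hypersurfaces

A *basic* set is defined by finitely many real polynomial inequalities $h\ge0$ or $h>0$. A *semialgebraic* set is a finite union of basic sets. We use the following facts (Bochnak et al., 1998, Chapter 2). Projections and closures of semialgebraic sets are semialgebraic. The dimension of such a set $Y$ equals that of its Zariski closure and does not increase under semialgebraic maps. If $Y\neq\emptyset$, then $\dim(\operatorname{cl}Y\setminus Y)<\dim Y$. A closed semialgebraic set is a finite union of basic sets defined by weak inequalities only.

A function is *regular* on $D$ if it is a quotient of real polynomials whose denominator has no zero on $D$.

A real polynomial of degree $m$ in $n\ge2$ variables is *smooth* if its homogenization defines a nonsingular hypersurface $X\subset\mathbb P^n(\mathbb C)$. An example is $\sum_iv_i^m-1$. Such an $X$ is irreducible, and for $m\ge n+1$ it has three standard properties.

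- **(H1)** By adjunction, holomorphic $(n-1)$-forms on $X$ correspond to homogeneous polynomials of degree $m-n-1$, with the same zeros on $X$.
- **(H2)** Having a nonzero such form, $X$ is neither unirational nor uniruled (Kollár, 1996, Chapter IV). That is, there is no dominant rational map to $X$ from an affine space, or from $\Xi\times\mathbb C$ with $\dim\Xi=n-2$.
- **(H3)** Let $\Sigma$ be an irreducible variety of dimension $n-1$ with dominant rational maps to $X$ and to $\mathbb C^{n-1}$. Let $x_1,\dots,x_k\in X$ be the images of the points in a general fiber of the second map. A holomorphic $(n-1)$-form on $X$ that vanishes at $x_2,\dots,x_k$ also vanishes at $x_1$.

Property (H3) is the Cayley–Bacharach argument (Bastianelli et al., 2017, Remark 3.2). The trace of the pulled-back form is a holomorphic form on $\mathbb P^{n-1}$, hence zero, and both maps are local isomorphisms along a general fiber.

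## 3. Problem Setting

We use the model of Kudo and Akimoto (2024). An SSG has states $\mathcal S=\{1,\dots,n\}$ with $n\ge2$ and finite action sets $\mathcal A,\mathcal B$. It has a transition function $\hat p$, real rewards $\hat r_A,\hat r_B$, and discount rates $\gamma_A,\gamma_B\in[0,1)$. The leader is $A$ and the follower is $B$. Dropping a hat denotes averaging over the leader's mixed action.

The leader commits to $f:\mathcal S\to\Delta(\mathcal A)$. The follower answers with an optimal policy $g=R_B^*(f):\mathcal S\to\mathcal B$ of the resulting MDP. We write $V_A^{fg}\in\mathbb R^n$ for the leader's discounted value function, $V_A^{f\dagger}$ for its value under the best response, and $\mathcal V$ for the set of all $V_A^{f\dagger}$.

The model requires deterministic tie-breaking. Unless stated otherwise, the follower takes the first optimal action in an order on $\mathcal B$ that is part of the game. We also treat *strong* tie-breaking, in which the follower takes a best response that maximizes $V_A^{fg}$ at all states.

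**Definition 1 (Pareto front).** For a nonempty bounded $Y\subset\mathbb R^n$, let $\operatorname{Max}Y$ be the set of maximal elements of $\operatorname{cl}Y$. The front of an SSG is $\mathcal{PV}=\operatorname{Max}\mathcal V$.

Two bounded sets have the same front if every point of each is weakly dominated by a point in the closure of the other.

If $\gamma_B=0$, the follower's optimal actions at $s$ depend only on $f(s)$. The leader then faces an MDP, and the front is a single point. **We assume $\gamma_B>0$ from now on.**

## 4. Related Work

Bucarey et al. (2022) study the existence of stationary Stackelberg equilibria, and Kudo and Akimoto (2024) introduce the front. The latter also split the leader's policy space by the follower's best response. We refine that splitting by fixing the follower's value function as well. We know of no earlier characterization of the possible fronts.

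The value set of an MDP is a possibly nonconvex polytope (Dadashi et al., 2019). Wang et al. (2022) describe the value set of a robust MDP, and Anderson and Montúfar (2026) that of a partially observable MDP. These works start from a model and describe its value set. We also solve the inverse problem of building a model with a prescribed front.

The inverse problem has been studied for Nash equilibrium payoffs. These form exactly the finite unions of rectangles for two players (Lehrer et al., 2011), and arbitrary nonempty compact semialgebraic sets for three or more (Vigeral, preprint). We take from this literature, including Datta (2003), the idea of enforcing polynomial identities through incentives. Here there are only two players and no auxiliary states, and the resulting class is neither polyhedral nor universal.

Our degree bound combines three classical tools: the trace argument (H3), Kronecker's theory of matrix pencils (Gantmacher, 1959), and the count of focal points in a family of curves.

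Optimal commitment in stochastic games is NP-hard (Letchford et al., 2012; see also Dibangoye et al., 2025). We are not aware of such a result for stationary commitment with a fixed number of states. In that regime, zero-sum games are solvable in polynomial time (Hansen et al., 2011). Our reduction rests on the insight of Pardalos and Vavasis (1991) that one nonconvex square makes a linear program hard. It uses the tent-map expansion of the parabola, as in Yarotsky (2017).

## 5. Characterization of Pareto Fronts

Write the follower's optimal value function as
$$\bar d+\frac{u}{1-\gamma_B}\mathbf 1,\qquad \bar d=(d,0),\quad d\in\mathbb R^{n-1},\quad u\in\mathbb R.\tag{2}$$
Once $(d,u)$ and the response are fixed, the leader's choices at different states decouple. The differences $d$ multiply the leader's action probabilities in the follower's Bellman equation, whereas the level $u$ enters only additively. This suggests $n-1$ nonlinear parameters and one linear parameter.

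**Definition 2 (Patch).** Let $D\subset\mathbb R^{n-1}$ be nonempty, bounded and semialgebraic. Let
$$M(d,t)=M_0(d)+tM_1(d)\in\mathbb R^{n\times n},\qquad c(d,t)=c_0(d)+tc_1(d)\in\mathbb R^n,$$
where $M_0,M_1,c_0,c_1$ have bounded regular entries on $D$. Suppose that, on $D\times[0,1]$, the vector $M\mathbf 1$ is constant and $M$ has a bounded inverse. Then
$$\{M(d,t)^{-1}c(d,t): d\in D,\ t\in[0,1]\}$$
is a *patch*. It is *straight* if $M=I$, and *solid* if $D$ is the closure of its interior.

A straight patch is thus a rationally parametrized family of segments. The definition involves no actions, best responses or discount rates.

**Theorem 3.** Fix $n\ge2$, $\gamma_A\in[0,1)$ and $\gamma_B\in(0,1)$. A set is the front of an $n$-state SSG with these discount rates if and only if it equals $\operatorname{Max}Y$, where $Y$ is a nonempty finite union of

- patches, when $\gamma_A>0$;
- straight patches, when $\gamma_A=0$.

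The game can always be chosen with strictly positive transition probabilities.

The proof is in Appendix A. In the construction, the leader's mixed action announces a point of a patch together with monomials in $d$. The follower has audit actions that perturb the transition law slightly. One of them is profitable whenever the announcement disagrees with the follower's actual continuation values.

The next result, proved in Appendix B, limits the role of tie-breaking.

**Proposition 4.**

(a) The "only if" part of Theorem 3 also holds under strong tie-breaking.

(b) If all the patches are solid, the game in the "if" part can be chosen to have the front $\operatorname{Max}Y$ under every tie-breaking rule.

## 6. Possible and Impossible Fronts

Each existence statement below holds for all $\gamma_A\in[0,1)$ and $\gamma_B\in(0,1)$ unless it restricts them.

### 6.1 Universality

**Theorem 5.** Let $Y\subset\mathbb R^n$ be nonempty, bounded and semialgebraic.

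(a) Some SSG with $n+1$ states has the front $(\operatorname{Max}Y)\times\{0\}$ under every tie-breaking rule.

(b) If $\dim Y\le n-2$, some SSG with $n$ states has the front $\operatorname{Max}Y$.

The proof is in Appendix C. In particular, a myopic leader with one more state can reproduce every trade-off that a non-myopic leader faces.

### 6.2 Degree Bound

By Theorem 5(b), any obstruction must concern pieces of dimension $n-1$. We say that a polynomial *appears* in a front if it vanishes on an $(n-1)$-dimensional semialgebraic subset of that front.

**Theorem 6.**

(a) Suppose that a smooth polynomial of degree $m$ appears in the front of an $n$-state SSG. Then $m\le2n+1$. Moreover, $m\le2n-2$ if $\gamma_A=0$, and $m\le3$ if $n=2$.

(b) Some smooth polynomial of degree $n-1$ appears in the front of an $n$-state SSG.

The proof is in Appendix D. For $m\ge2n+2$, the set $\{v\succcurlyeq0:\sum_iv_i^m=1\}$ is therefore not the front of any $n$-state game. The extra state in Theorem 5(a) cannot be dropped.

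### 6.3 Two-State Games

A *rational arc* is the image of a regular map $[0,1]\to\mathbb R^2$, possibly a single point.

**Theorem 7.** Let $n=2$.

(a) For $\gamma_A=0$, the fronts are exactly the sets $\operatorname{Max}Y$ with $Y$ a nonempty finite union of rational arcs.

(b) For an integer $m\ge1$, let $C_m=\{v\succcurlyeq0:v_1^m+v_2^m=1\}$. When $\gamma_A=0$, it is a front if and only if $m\le2$. When $\gamma_A>0$, it is a front if and only if $m\le3$.

The proof is in Appendix E. The cubic arises as an envelope of parabolas, which a myopic leader cannot produce. By Proposition 4, Theorems 6(a) and 7 also hold under strong tie-breaking.

These algebraic restrictions do not make two-state fronts small or easy to find. The algorithm of Kudo and Akimoto (2024) moves on from $f_0$ exactly when some $f$ satisfies
$$\Big(r_A(s,f(s),g(s))+\gamma_A\,p(\cdot|s,f(s),g(s))\cdot V_A^{f_0\dagger}\Big)_{s\in\mathcal S}\succ V_A^{f_0\dagger},\qquad g=R_B^*(f).\tag{3}$$

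**Theorem 8.** Fix rational discount rates. From a 3-CNF formula one can construct, in polynomial time, a two-state SSG with rational data and a policy $f_0$ such that:

(a) if the formula is satisfiable, the front has exactly one point per satisfying assignment, $V_A^{f_0\dagger}\notin\mathcal{PV}$, and some $f$ satisfies (3);

(b) otherwise, $V_A^{f_0\dagger}\in\mathcal{PV}$ and no $f$ satisfies (3).

The proof is in Appendix F. Thus, even with two states and a myopic leader, deciding whether an improvement step exists is NP-hard, and testing Pareto-optimality is coNP-hard. A formula with $k$ variables and no clauses gives $2^k$ isolated Pareto points with $O(k)$ actions.

## 7. Limitation and Future Work

We characterized the Pareto fronts of SSGs with a given number of states and located the point at which universality fails. Three limitations remain.

First, for $n\ge3$ we determine the largest smooth degree only up to a factor of about two, and we have not separated myopic from non-myopic leaders. Second, under strong tie-breaking we prove the "if" part of Theorem 3 only for solid patches. Third, the results concern exact realization, with specially constructed games and unrestricted action sets. The degree bound does not obstruct approximation, since every nonempty finite set of mutually incomparable points is a front. It would be useful to know which fronts persist under perturbation of the game, and how many actions a given front requires.

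## Appendix A. Proof of Theorem 3

For $x\in\Delta(\mathcal A)$ and $b\in\mathcal B$, put
$$q_s(x,b;d)=\sum_{a}x_a\big(\hat r_B(s,a,b)+\gamma_B\,\hat p(\cdot|s,a,b)\cdot\bar d-\bar d_s\big).$$
By the Bellman equation, (2) is the follower's optimal value function against $f$ if and only if
$$\max_bq_s(f(s),b;d)=u\quad\text{for all }s.\tag{4}$$
We then call $(d,u)$ the *follower coordinates* of $f$. The follower's optimal actions are the maximizers in (4).

### The "only if" part

Fix $g:\mathcal S\to\mathcal B$ and define the polytopes
$$K_s(d,u)=\{x\in\Delta(\mathcal A): q_s(x,g(s);d)=u,\ \ q_s(x,b;d)\le u\ \ \forall b\},\qquad K(d,u)=\prod_sK_s(d,u).$$
A policy $f$ has coordinates $(d,u)$ and response $g$ exactly when $f\in K(d,u)$ and the inequalities for actions preceding $g(s)$ are strict. Let $D_g$ be the set of $d$ for which such $f$ and $u$ exist. It is bounded and semialgebraic. Set
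$$\mathcal V'=\bigcup_g\{V_A^{fg}: d\in D_g,\ u\in\mathbb R,\ f\in K(d,u)\}.$$

For fixed $d\in D_g$, the constraints are linear in $(f,u)$. Any solution is therefore a limit of solutions that also satisfy the required strict inequalities, obtained by mixing it with one such solution. Since $V_A^{fg}$ is continuous in $f$, we get $\mathcal V\subseteq\mathcal V'\subseteq\operatorname{cl}\mathcal V$.

For fixed $(g,d,u)$, the elements of $K(d,u)$ act as the randomized policies of an MDP whose actions at $s$ are the vertices of $K_s(d,u)$. Hence every point of $\mathcal V'$ is weakly dominated by one for which each $f(s)$ is a vertex.

A vertex is the unique solution of $|\mathcal A|$ of the defining constraints, taken as equations. Fix one of the finitely many choices of such a system at every state, and restrict to those $d\in D_g$ for which all $n$ determinants are nonzero. The coefficient matrices do not involve $u$. By Cramer's rule, the solution $f(d,u)$ is affine in $u$ with coefficients regular in $d$.

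The condition $f(d,u)\in K(d,u)$ is a finite system $\mu_i(d)u\le\nu_i(d)$ with regular $\mu_i,\nu_i$. Its solution set is empty or a compact interval. Discard the $d$ for which it is empty, and partition the rest according to which inequalities give the two endpoints. On each of these finitely many semialgebraic pieces, the endpoints $u_0(d),u_1(d)$ are regular. The policies $f(d,u_0(d))$ and $f(d,u_1(d))$ are regular in $d$, and they are bounded because they are policies.

Let $r(d,t)$ and $P(d,t)$ be the leader's reward vector and the transition matrix under $g$ and
$$(1-t)f(d,u_0(d))+tf(d,u_1(d)).$$
Take $M=I-\gamma_AP$ and $c=r$. Then $M\mathbf 1=(1-\gamma_A)\mathbf 1$ and $\|M^{-1}\|_\infty\le1/(1-\gamma_A)$. We obtain a patch, which is straight if $\gamma_A=0$. The union $Y$ of these patches lies in $\mathcal V'$ and weakly dominates each of its points. Therefore $\mathcal{PV}=\operatorname{Max}Y$.

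### The "if" part

**Step 1: normalization.** Let $U=\mathbf 1\mathbf 1^\top/n$, and let $\mathcal P$ be the polytope of stochastic matrices with all entries at least $1/(2n)$. We first rewrite $Y$ as a finite union of patches with $M=I-\gamma_AP^j(d,t)$ and $c=r^j(d,t)$, where $P^j(d,t)\in\mathcal P$. If $\gamma_A=0$, take $P^j=U$.

If $\gamma_A>0$, consider one patch and let $\kappa$ bound $\|M^{-1}\|_\infty$. Cut $[0,1]$ into finitely many short closed intervals. Cover $D$ by the preimages of finitely many small closed boxes under $(M_0,M_1)$. We can arrange that $M$ varies by at most $\gamma_A/(4n\kappa)$ in norm on each product piece.

On such a piece, choose one value $\bar M$ of $M$ and put
$$\Lambda=(I-\gamma_AU)\bar M^{-1},\qquad P^j=U-\Lambda(M-\bar M)/\gamma_A,\qquad r^j=\Lambda c.$$
Then $I-\gamma_AP^j=\Lambda M$, so the solutions are unchanged. Constancy of $M\mathbf 1$ gives $P^j\mathbf 1=\mathbf 1$. The bound $\|\Lambda\|_\infty\le2\kappa$ gives $\|P^j-U\|_\infty\le1/(2n)$. Thus $P^j\in\mathcal P$. Rescale each $t$-interval to $[0,1]$.

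In both cases, split the domains into basic sets and translate them. We may then assume that the domains $D_j$, $j\in J$, are basic and pairwise disjoint. Write
$$(r^j,P^j)(d,t)=\psi_j(d,t)/\chi_j(d),$$
where $\psi_j,\chi_j$ are polynomial, $\psi_j$ is affine in $t$, and $\chi_j$ has no zero on $D_j$.

**Step 2: audit games.** Let $Z$ be a polytope with affine maps
$$r,\pi:Z\to\mathbb R^n,\qquad P:Z\to\mathcal P,\qquad \lambda:Z\to\Delta(J).$$
A *test* is a function $\tau(z,d)=\tau_0(z)+\sum_{i<n}\tau_i(z)d_i$ with affine $\tau_i$. A weak test is passed if $\tau\le0$, and a strict test if $\tau<0$. Suppose that each $j\in J$ has finitely many tests.

The leader's actions are the vertices of $Z$. For each $j$, the follower has an *accept* action $(j,0)$ and one *audit* action $(j,\tau)$ per test of $j$. Strict audits come first in the order, then accept actions, then weak audits. With $P_s$ denoting row $s$, and $\tau=0$ for acceptance, define
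$$\hat p(\cdot|s,z,(j,\tau))=P_s(z)+\varepsilon\sum_{i<n}\tau_i(z)(\mathbf e_i-\mathbf e_n),$$
$$\hat r_B(s,z,(j,\tau))=\pi_s(z)+\lambda_j(z)-1+\varepsilon\gamma_B\tau_0(z).$$
The leader receives $r_s(z)$ on acceptance and $-L$ on an audit. For small $\varepsilon>0$, all transition probabilities are positive.

All data are affine in $z$, so we identify a mixed action with its mean $z\in Z$. Then
$$q_s(z,(j,\tau);d)=\pi_s(z)+\gamma_BP_s(z)\bar d-\bar d_s+\lambda_j(z)-1+\varepsilon\gamma_B\tau(z,d).\tag{5}$$
In particular, if the follower chooses $(j,0)$ at $s$, then $(f(s),d)$ passes all tests of $j$.

**Step 3: the data.** Let $\zeta=(\zeta_k)_k$ list the entries of $(1,t,r,P)$, with $\zeta_0=1$. Let $E\ge1$ bound the degrees in $d$ of all $\psi_j$, all $\chi_j$, and all polynomials defining the $D_j$.

A point of $Z$ consists of $\lambda\in\Delta(J)$ and numbers $z_{\alpha,k}\in[-C,C]$ for multi-indices $\alpha\in\mathbb N^{n-1}$ with $|\alpha|\le E$. We require $(z_{0,k})_k=\zeta=(1,t,r,P)$ with $t\in[0,1]$ and $P\in\mathcal P$. This defines the maps $r$, $P$ and $\lambda$. For a polynomial $\varphi=\sum\varphi_{\alpha,k}d^\alpha\zeta_k$, let $[\varphi](z)=\sum\varphi_{\alpha,k}z_{\alpha,k}$ be its linearization. Put
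$$\pi_s=[\,t+\bar d_s-\gamma_BP_s\bar d\,].$$
The tests of $j$ are:

- **(T1)** $1-\lambda_j$;
- **(T2)** $\pm(z_{\alpha+\mathbf e_i,k}-d_iz_{\alpha,k})$ for $|\alpha|<E$ and all $i,k$;
- **(T3)** $-[h]$ for each inequality $h\ge0$ or $h>0$ defining $D_j$;
- **(T4)** the entries of $\pm[\chi_j(d)(r,P)-\psi_j(d,t)]$.

Only the tests coming from inequalities $h>0$ are strict.

For $d\in D_j$ and $t\in[0,1]$, define the *truthful* point $z^j(d,t)$ by
$$\lambda_j=1,\qquad (r,P)=(r^j,P^j)(d,t),\qquad z_{\alpha,k}=d^\alpha\zeta_k.$$
Choose $C$ so that all truthful points lie in $Z$. A pair $(z,d)$ passes all tests of $j$ if and only if $d\in D_j$ and $z=z^j(d,t)$ for some $t$. In that case (5) gives $q_s(z,(j,0);d)=t$.

Take $L\ge2\sup_{v\in Y}\|v\|_\infty$. Decrease $\varepsilon$ so that $\varepsilon\gamma_B\tau<1$ on $Z\times\bigcup_jD_j$ for every test.

**Step 4: the front.** Suppose that the leader plays $z^j(d,t)$ at every state. By (5), the action $(j,0)$ has $q_s=t$. Weak audits of $j$ have $q_s\le t$, and all other actions have $q_s<t$. Thus (4) holds with $u=t$, and the follower chooses $(j,0)$ everywhere. The leader's value is the point of patch $j$ with parameters $(d,t)$. Hence $Y\subseteq\mathcal V$.

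Now let $f$ be arbitrary, with follower coordinates $(d,u)$. If the follower chooses $(j,0)$ at $s$, then $d\in D_j$ and $f(s)=z^j(d,t)$ for some $t$, and (4) gives $t=u$. The domains are disjoint, so $(j,d,t)$ is the same at all accepting states. Let $v\in Y$ be the corresponding point, or any point of $Y$ if no state accepts.

The inequality on the left of (1), for the rewards and transitions under $f$ and $R_B^*(f)$, holds with equality at accepting states. It holds at auditing states by the choice of $L$. Therefore $V_A^{f\dagger}\preccurlyeq v$, and $\mathcal{PV}=\operatorname{Max}Y$. ∎

## Appendix B. Proof of Proposition 4

**Proof of (a).** In Appendix A, let $D_g$ consist of all $d$ with $K(d,u)\neq\emptyset$ for some $u$. Then $\mathcal V'$ is the set of all $V_A^{fg}$ with $g$ a best response to $f$. Under strong tie-breaking, $\mathcal V\subseteq\mathcal V'$, and every point of $\mathcal V'$ is weakly dominated by a point of $\mathcal V$. The rest of the proof is unchanged.

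**Proof of (b).** The original domains are compact. In Step 1 we can therefore take each $D_j$ compact and defined by weak inequalities $h\ge0$ with $h\not\equiv0$. The zero sets of these polynomials are nowhere dense, and each original domain is the closure of its interior. Hence the patch points whose parameter $d$ satisfies all inequalities of its $D_j$ strictly are dense in $Y$.

Add a coordinate $\sigma\in[0,1]$ to $Z$ and make three changes:

- subtract $\sigma$ from (T1), (T2) and (T4);
- add $K_1\sigma$ to (T3);
- subtract $K_2\sigma$ from the leader's reward on acceptance.

The constants in $O(\sigma)$ below do not depend on $K_1$, $K_2$ or $\varepsilon$. We choose $\varepsilon$ last.

Let $f$ have follower coordinates $(d,u)$, and suppose that $(j,0)$ is optimal at $s$. By (5), all modified tests of $j$ are nonpositive at $(z,d)$, where $z=f(s)$. Test (T2) with $\alpha=0$ and $k=0$ gives $|d_i|\le C+1$. Induction then gives $z_{\alpha,k}=d^\alpha\zeta_k+O(\sigma)$. For large $K_1$, (T3) implies $d\in D_j$.

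Since $|\chi_j|$ is bounded away from zero on $D_j$, (T4) gives
$$(r,P)=(r^j,P^j)(d,t)+O(\sigma).$$
Also, (T1) and (5) give $u=t+O(\sigma)$. Let $t^*$ be the point of $[0,1]$ nearest to $u$, so that $t=t^*+O(\sigma)$. Let $v$ be the point of patch $j$ with parameters $(d,t^*)$. It does not depend on the accepting state $s$, and
$$r_s+\gamma_AP_sv=v_s+O(\sigma).$$
For large $K_2$, the penalty absorbs this error. As in Step 4, (1) shows that the leader's value under any best response is weakly dominated by a point of $Y$.

Conversely, let $d$ satisfy the inequalities of $D_j$ strictly, and let the leader play $z^j(d,t)$ with a small $\sigma>0$ at all states. All tests of $j$ are then negative, so $(j,0)$ is the unique optimal action. The leader's value is the patch point minus $K_2\sigma\mathbf 1/(1-\gamma_A)$. Thus $Y\subseteq\operatorname{cl}\mathcal V$ under every tie-breaking rule. ∎

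## Appendix C. Proof of Theorem 5

**Proof of (a).** The set $D=\operatorname{cl}Y-[0,1]^n$ is a compact semialgebraic union of cubes, so it is the closure of its interior. Also, $\operatorname{Max}D=\operatorname{Max}Y$. Apply Proposition 4(b) with $n+1$ states to the straight patch $c(d,t)=(d,0)$.

**Proof of (b).** By the following lemma, $Y$ is a finite union of straight patches with $c_1=0$, so Theorem 3 applies. ∎

**Lemma 9.** A bounded semialgebraic set $\Gamma\subset\mathbb R^N$ of dimension at most $n-2$ is a finite union of sets $\phi(D)$, with $D\subset\mathbb R^{n-1}$ bounded and semialgebraic and $\phi$ regular on $D$.

*Proof.* We use induction on $\dim\Gamma$, the empty set being trivial. We may assume that $\Gamma$ lies in an irreducible real algebraic set $\Xi$ of the same dimension. The function field of $\Xi$ is generated by a transcendence basis chosen among the coordinates and one primitive element. The latter can be taken to be a linear combination of the coordinates.

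Hence there are a linear map $\ell:\mathbb R^N\to\mathbb R^{n-1}$, a polynomial map $\psi$ and a polynomial $\chi$ such that $\chi(\ell z)z=\psi(\ell z)$ on $\Xi$, while $\chi\circ\ell$ does not vanish identically on $\Xi$. Take $\phi=\psi/\chi$ and $D=\{\ell z:z\in\Gamma,\ \chi(\ell z)\ne0\}$. The rest of $\Gamma$ has smaller dimension. ∎

## Appendix D. Proof of Theorem 6

### Proof of (a)

All three bounds hold if $m\le n$, so assume $\ell:=m-n-1\ge0$. Let $X$ be the projective hypersurface. Any $(n-1)$-dimensional semialgebraic subset of $X\cap\mathbb R^n$ is Zariski dense in $X$.

Maximal points are not interior points. By Theorem 3, there is therefore a patch $Y$, straight if $\gamma_A=0$, such that
$$N=X\cap\partial(\operatorname{cl}Y)$$
has dimension $n-1$. Let $D,M,c$ be its data, and put $\Phi=M^{-1}c$.

**Step 1: reduction to critical values.** Let $\theta=(M_0,M_1,c_0,c_1)$ be the coefficient map, and let $\Theta=\operatorname{cl}\theta(D)$. Consider the rational map
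$$\Psi(M_0,M_1,c_0,c_1,t)=(M_0+tM_1)^{-1}(c_0+tc_1).$$
Because $M^{-1}$ is bounded, $\Psi$ is defined on the whole compact set $\Theta\times[0,1]$, and its image there is $\operatorname{cl}Y$.

The set $\Theta'=\Theta\setminus\theta(\operatorname{int}D)$ is contained in $(\Theta\setminus\theta(D))\cup\theta(D\setminus\operatorname{int}D)$, so $\dim\Theta'\le n-2$. Suppose that $\Psi(\Theta'\times[0,1])$ meets $N$ in dimension $n-1$. Then, for some irreducible component $\Xi$ of the complex Zariski closure of $\Theta'$, the closure of $\Psi(\Xi\times\mathbb C)$ contains $X$. This closure is irreducible of dimension at most $n-1$, so it equals $X$. That contradicts (H2).

The same argument applies to the images of $\Phi(\cdot,0)$ and $\Phi(\cdot,1)$, whose domain is an affine space of dimension $n-1$. Consequently, an $(n-1)$-dimensional subset of $N$ lies in $\Phi(\operatorname{int}D\times(0,1))$. By the inverse function theorem, it consists of critical values of $\Phi$.

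Regard $\Phi$ as a map on the Zariski open subset of $\mathbb C^n$ where $\det M$ and all denominators are nonzero. Its Jacobian determinant is not identically zero. Otherwise the closure of its image would equal $X$, again contradicting (H2). Hence some irreducible component $\Sigma$ of the critical set has dimension $n-1$ and is mapped dominantly to $X$.

If $\Sigma$ did not dominate the $d$-space, it would be an open subset of a product $\Xi\times\mathbb C$, which (H2) excludes. So the fiber of $\Sigma$ over a general $d$ consists of $k\ge1$ distinct points $(d,t_1),\dots,(d,t_k)$. We bound $k$ from both sides.

**Step 2: the curves $\Phi(d,\cdot)$.** Write the $n\times(n+1)$ matrix $(-c\mid M)$ as $B_0+tB_1$ over the field $\mathbb C(d)$. Let
$$y=\sum_{i=0}^ey^{(i)}t^i=(y_0,\dots,y_n)$$
be a nonzero polynomial vector in its kernel, of minimal degree $e$. Then $y=y_0\cdot(1,\Phi)$. We have $e\ge1$ because the Jacobian is nonzero, and $e\le n$ by Cramer's rule. For a straight patch, $e=1$.

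The vectors $y^{(0)},\dots,y^{(e)}$ are linearly independent over $\mathbb C(d)$. This is a lemma of Kronecker's theory, and we include a proof. Put $y^{(i)}=0$ outside $0\le i\le e$, so that
$$B_0y^{(i)}+B_1y^{(i-1)}=0\qquad(i\in\mathbb Z).$$
Suppose that $\sum_{j=0}^ea_jy^{(j)}=0$ with $a\ne0$. The sequence $z^{(i)}=\sum_ja_jy^{(i+j)}$ satisfies the same recurrence. It is nonzero, being the coefficient sequence of $(\sum_ja_jt^{-j})y$. It is supported in $[-e,e]$ and vanishes at $i=0$. Its positive-index and negative-index parts therefore satisfy the recurrence separately. After a shift, one of them is a nonzero kernel vector of degree less than $e$, a contradiction.

**Step 3: lower bound.** For general $d$, Step 2 shows that $y(d,t)$ never vanishes and that each of $1,t,\dots,t^e$ is a linear form in $y(d,t)$. Thus every polynomial in $t$ of degree at most $e\ell$ equals $G(y(d,t))$ for some homogeneous $G$ of degree $\ell$.

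If $k-1\le e\ell$, apply this to $\prod_{i\ge2}(t-t_i)$. By (H1), we obtain a holomorphic form that vanishes at $\Phi(d,t_i)$ for $i\ge2$ but not at $\Phi(d,t_1)$. This contradicts (H3). Hence
$$k\ge e\ell+2.\tag{6}$$

**Step 4: upper bound.** Column operations give
$$W:=\det(y,\partial_ty,\partial_{d_1}y,\dots,\partial_{d_{n-1}}y)=y_0^{\,n+1}\det(\partial_t\Phi,\partial_{d_1}\Phi,\dots,\partial_{d_{n-1}}\Phi).$$
For general $d$, this is a nonzero polynomial in $t$ that vanishes at $t_1,\dots,t_k$. Replace the first column by $y-(t/e)\partial_ty$. The first two columns then have degree at most $e-1$ in $t$, and the others have degree at most $e$. Therefore
$$k\le(n+1)e-2.\tag{7}$$

Together, (6) and (7) give $\ell\le n+1-4/e$. Thus $\ell\le n$ and $m\le2n+1$. If $e=1$, then $\ell\le n-3$ and $m\le2n-2$.

Finally, let $n=2$. The case $e=1$ contradicts $\ell\ge0$, so $e=2$. We may then take $y$ to be the vector given by Cramer's rule. Writing $M^{(1)}$ for the first column of $M$, we have
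$$y_0=\det(M^{(1)},M\mathbf 1),\qquad y_1-y_2=\det(c,M\mathbf 1).$$
Both have degree at most one in $t$, because $M\mathbf 1$ is constant. Compute $W$ with the rows corresponding to $y_0$, $y_1-y_2$ and $y_2$. One column is a $t$-derivative, so $\deg_tW\le1+1+2-1=3$. Now (6) gives $2\ell+2\le3$. Hence $\ell=0$ and $m=3$.

### Proof of (b)

Use coordinates $(x,y)\in\mathbb R\times\mathbb R^{n-1}$. Let $F$ have degree at most $n-1$. The line $y=a+xb$ lies in $\{F=0\}$ exactly when the $n$ coefficients of $F(x,a+xb)$ vanish. For $F_0=\sum_{i=1}^{n-1}x^{i-1}y_i$, these equations are
$$a_1=0,\qquad a_{i+1}+b_i=0\ \ (1\le i\le n-2),\qquad b_{n-1}=0.$$
Their derivative with respect to $(a_1,b)$ is invertible.

Smooth polynomials are dense, so we can choose a smooth $F$ of degree $n-1$ near $F_0$. By the implicit function theorem, $\{F=0\}$ contains a semialgebraic family $\Gamma$ of lines, smoothly parametrized by $a'=(a_2,\dots,a_{n-1})$ in a small closed ball about $0$. The map $(a',x)\mapsto(x,a+xb)$ is an immersion at $(0,0)$. The segments $|x|\le\eta$ of these lines therefore fill a compact set $Y$ of dimension $n-1$.

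Make a linear change of coordinates so that $\nabla F$ has positive entries at the image of $(0,0)$. Shrink the parameter ball and $\eta$ until $Y$ lies in a ball on which this remains true. No two points of $Y$ are then comparable, so $\operatorname{Max}Y=Y$. Since $\dim\Gamma=n-2$, Lemma 9 expresses $Y$ as a finite union of straight patches. Theorem 3 completes the proof. ∎

## Appendix E. Proof of Theorem 7

**Proof of (a).** A rational arc is a solid straight patch, which gives one direction.

For the other, consider a straight patch $c_0(d)+tc_1(d)$. We may assume that $D$ is a point or an interval. If it is a point, the patch is a segment. If it is an interval, bounded rational functions extend regularly to its endpoints, so we may assume that $D$ is compact.

A maximal point of the patch is a critical value or lies in the image of the boundary of $D\times[0,1]$. That image consists of four rational arcs. The Jacobian determinant is $j_0(d)+tj_1(d)$, where
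$$j_0=\det(c_0',c_1),\qquad j_1=\det(c_1',c_1).$$

Suppose that it is not identically zero. Its zero set in the rectangle consists of finitely many segments $\{d\}\times[0,1]$, together with the graph of $-j_0/j_1$ over finitely many points and intervals. This function is bounded on those intervals. The closures of all these pieces therefore map to rational arcs.

Suppose instead that it is identically zero. If $c_1\equiv0$, the patch is a rational arc. Otherwise $c_1$ has a constant direction on some subinterval, and $c_0'$ is parallel to it. By rationality the whole patch lies on a line, so it is a segment.

In every case, finitely many rational arcs inside the patch contain all its maximal points. The claim follows from Theorem 3.

**Proof of (b).** The "only if" statements follow from Theorem 6(a). The sets $C_1$ and $C_2$ are rational arcs. It remains to realize $C_3$ when $\gamma_A>0$.

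Put $x=v_1-v_2$ and $y=v_1+v_2$. Then
$$C_3=\{(x,y):x^2=H(y),\ y\in D\},\qquad H(y)=\frac{4-y^3}{3y},\qquad D=[1,4^{1/3}].$$
On $D$, we have $H'<0$ and $H''=\frac23(4y^{-3}-1)\ge0$, and $H$ maps $D$ onto $[0,1]$.

For $d\in D$ and $t\in[0,1]$, consider the linear system in $v$ given by
$$x=2t-1,\qquad y-\frac{2t-1}{H'(d)}\,x=d-\frac{H(d)}{H'(d)}.$$
It is affine in $t$, has constant nonzero determinant, and satisfies $M\mathbf 1=(0,2)^\top$. It therefore defines a solid patch, whose points are
$$x\in[-1,1],\qquad y=d+\frac{x^2-H(d)}{H'(d)}.$$

Given $x$, let $y^*\in D$ satisfy $H(y^*)=x^2$. Convexity gives $x^2\ge H(d)+H'(d)(y^*-d)$. Since $H'(d)<0$, this means $y\le y^*$, with equality at $d=y^*$. Increasing $y$ at fixed $x$ increases both coordinates of $v$. So the patch contains $C_3$, and each of its points is weakly dominated by a point of $C_3$. Its front is $C_3$. ∎

## Appendix F. Proof of Theorem 8

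Number the variables $0,\dots,k-1$ and put $N=3k$. We use the audit game of Appendix A, Step 2, with $n=2$, a single index $j$, and
$$Z=\Big\{(z_0,\dots,z_N)\succcurlyeq0:\ \sum_iz_i\le N+1\Big\}.$$
This simplex has $N+2$ vertices. Take
$$P=U,\qquad \pi=(z_0,0),\qquad r=(z_0,-z_0),\qquad L=2,\qquad\varepsilon=\frac1{4(N+1)}.$$
The tests are weak and express the following conditions:

1. $z_0=d$ and $z_N\le0$;
2. $z_{i+1}\le2z_i$ and $z_{i+1}\le2-2z_i$ for $0\le i<N$;
3. $z_0(1-d)\le\sum_{i=1}^N4^{-i}z_i$;
4. $z_{3i+1}\le1/4$ for $0\le i<k$;
5. the literals of each clause sum to at least $1/2$, where variable $i$ is read as $z_{3i}$ and its negation as $1-z_{3i}$.

The coefficient of $d$ in each test is at most $N+1$ in absolute value, so the transitions are valid. The game has polynomial size.

**Solutions of the tests.** Conditions 1 and 2 put all $z_i$ in $[0,1]$, with $z_N=0$. Let $\varphi(x)=x(1-x)$ and $T(x)=\min(2x,2-2x)$. We have $4\varphi(x)=2T(x)-T(x)^2$, and $2x-x^2$ is strictly increasing on $[0,1]$. Condition 2 therefore gives
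$$4\varphi(z_i)\ge z_{i+1}+\varphi(z_{i+1}),$$
with equality exactly when $z_{i+1}=T(z_i)$. Iterating yields $\varphi(z_0)\ge\sum_{i=1}^N4^{-i}z_i$. So, given conditions 1 and 2, condition 3 holds exactly when $z_{i+1}=T(z_i)$ for all $i$.

Condition 4 then says that each $z_{3i}$ with $i<k$ lies in $[0,1/8]$ or in $[7/8,1]$. We read these as false and true. The map $T^3$ sends each of the two intervals bijectively onto $[0,1]$. Working backward from $z_N=0$, each assignment gives exactly one orbit. Distinct assignments give distinct values of $z_0$, since $z_0$ determines the orbit.

Three false literals sum to at most $3/8$, and a true literal is at least $7/8$. Hence condition 5 selects the satisfying assignments. The set $D$ of those $d$ for which some $z$ passes all tests is thus in bijection with the satisfying assignments.

**The front.** Let $d\in D$, and let the leader play the corresponding $z$ at both states. By (5), equation (4) holds with $u=\gamma_Bd/2$, and the follower accepts at both states. The leader's value is $(d,-d)$, because $U(d,-d)^\top=0$.

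For an arbitrary policy with follower coordinates $(d,u)$, acceptance at a state forces $d\in D$ and $z_0=d$ at that state. If some state accepts, (1) shows that the value is weakly dominated by $(d,-d)$. If no state accepts, the value is $v^0=-2\cdot\mathbf 1/(1-\gamma_A)$. Therefore $\mathcal{PV}=\{(d,-d):d\in D\}$ when $D\ne\emptyset$, and $\mathcal V=\{v^0\}$ when $D=\emptyset$.

Let $f_0$ play the vertex with $z_N=N+1$ at both states. It violates condition 1, so its value is $v^0$. If $D\neq\emptyset$, an accepted policy earns at least $-1>-2$ at both states and hence satisfies (3). If $D=\emptyset$, every policy earns $-2$ at both states, and none satisfies (3). ∎

## References

- R. A. Anderson and G. Montúfar. The value function semi-algebraic set in partially observable Markov decision processes. arXiv:2606.03048, 2026.
- F. Bastianelli, P. De Poi, L. Ein, R. Lazarsfeld, and B. Ullery. Measures of irrationality for hypersurfaces of large degree. *Compositio Mathematica*, 153, 2017.
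- J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- V. Bucarey, E. Della Vecchia, A. Jean-Marie, and F. Ordóñez. Stationary strong Stackelberg equilibrium in discounted stochastic games. *IEEE Transactions on Automatic Control*, 68(9), 2022.
- R. Dadashi, A. Ali Taïga, N. Le Roux, D. Schuurmans, and M. G. Bellemare. The value function polytope in reinforcement learning. *ICML*, 2019.
- R. S. Datta. Universality of Nash equilibria. *Mathematics of Operations Research*, 28, 2003.
- J. S. Dibangoye, T. Le Marre, O. Sankur, and F. Schwarzentruber. On dynamic programming theory for leader-follower stochastic games. arXiv:2512.05667, 2025.
- F. R. Gantmacher. *The Theory of Matrices*, Volume 2, Chapter XII. Chelsea, 1959.
- K. A. Hansen, M. Koucký, N. Lauritzen, P. B. Miltersen, and E. Tsigaridas. Exact algorithms for solving stochastic games. *STOC*, 2011.
- J. Kollár. *Rational Curves on Algebraic Varieties*. Springer, 1996.
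- M. Kudo and Y. Akimoto. Policy iteration for two-player general-sum stochastic Stackelberg games. arXiv:2405.06689, 2024.
- E. Lehrer, E. Solan, and Y. Viossat. Equilibrium payoffs of finite games. *Journal of Mathematical Economics*, 47, 2011.
- J. Letchford, L. MacDermed, V. Conitzer, R. Parr, and C. L. Isbell. Computing optimal strategies to commit to in stochastic games. *AAAI*, 2012.
- P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1, 1991.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- G. Vigeral. A characterization of sets of equilibrium payoffs of finite games with at least 3 players. Preprint, Université Paris-Dauphine.
- K. Wang, N. Kumar, K. Zhou, B. Hooi, J. Feng, and S. Mannor. The geometry of robust value functions. *ICML*, 2022.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.
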